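# Credible sets from graph Laplacian priors on unknown submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist validity of posterior uncertainty in supervised Gaussian regression, with $n$ covariates drawn from a smooth positive density on an unknown smooth compact $d$-dimensional submanifold. The priors are Gaussian, or mixtures of Gaussians. They are built from the random walk Laplacian of the unweighted random geometric graph, whose radius $h$ tends to zero above the connectivity scale.

For a truncated eigenvector prior, a polynomially small radius and a smooth truth, we prove a Bernstein–von Mises theorem for smooth linear functionals with an explicit shift of order $h^{2-d}/n$. The shift is negligible when $d\le4$. When $d\geq5$ it is an obstruction. If a Gaussian prior with non-increasing variances in the eigenbasis of one graph contracts faster than $n^{-\beta/(2d-4)}$ over a $\beta$-Hölder ball, then some of its credible intervals have coverage tending to zero. For $\beta\ge1$ this bound is sharp up to logarithms: the best exponent compatible with valid intervals is $\beta/\max(2\beta+d,2d-4)$.

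We then remove the obstruction by combining the graphs of all dyadic radii. The resulting posterior uses neither $\beta$ nor $d$. For every $\beta>0$ and every $d$, it contracts at rate $(\ln n/n)^{\beta/(2\beta+d)}$ and satisfies a nonparametric Bernstein–von Mises theorem for test functions of any Hölder regularity above $d/2$.

## 1 Introduction

When covariates lie on an unknown submanifold $\mathcal M\subset\mathbb R^D$, the eigenvectors of a neighbourhood graph can replace the unavailable Fourier basis of $\mathcal M$. Random coefficients on these eigenvectors give a prior for the regression function. Rosa and Rousseau [17] showed that such priors attain the minimax rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for every Hölder regularity $\beta$, and that they can do so adaptively.

A main reason to compute a posterior on a graph is to quantify uncertainty [2]. Contraction rates do not tell us whether this uncertainty is correct, and [17] contains a reason for doubt. Besides the usual term $h^\beta$, its approximation bound has a term $h(nh^d)^{-1/2}$, up to logarithms, which comes from the randomness of the graph. This term is smaller than the statistical error $(nh^d)^{-1/2}$, so it does not affect the optimal rate. However, its square $h^{2-d}/n$ can exceed $n^{-1/2}$, the width of a credible interval for an average of the regression function. We show that this comparison decides whether such intervals are valid.

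**Related works.** Posterior contraction for Laplacian priors is studied in [12] under smoothness conditions defined by the graph, and in [7, 16, 17, 19] for graphs sampled from manifolds. Least squares on Laplacian eigenvectors is analysed in [11], from which we borrow the use of powers of the Laplacian to bound the bias. These works concern rates. We know of no earlier Bernstein–von Mises (BvM) theorem for these priors.

For a known basis the theory is well developed. Castillo and Nickl [5] proved nonparametric BvM theorems in weak norms, and Ray [14] obtained adaptive versions. We use his device of forcing a slowly growing number of levels into the model. The role of the bias for individual functionals is analysed in [6, 13, 15], and the coverage of credible balls for series priors in [8, 18]. Asking one procedure to be both minimax and efficient for functionals is the plug-in property of Bickel and Ritov [3]. The bias found below has a different origin from the biases in these works: it comes from the estimated basis, and it is present when both the truth and the functional are infinitely smooth.

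The fluctuation responsible for it is the leading term of what homogenization theory calls the corrector. See [1, 10] for homogenization methods in the spectral convergence of graph Laplacians. Our remedy is in the spirit of multilevel subspace decompositions in numerical analysis [4].

**Our contributions.** We work with a smooth manifold and design density, Gaussian noise of known variance, and a label at every vertex.

1. We prove a BvM theorem for a truncated eigenvector prior at a smooth truth, with an exact formula for the shift (Theorem 3.1). For $d\ge5$, coverage passes from zero to the nominal level as the mean degree crosses $n^{(d-4)/(2d-4)}$, unless the leading constant vanishes.
2. For $d\ge5$ and $\beta<d/2-2$, no radius tending to zero above the connectivity scale and no non-increasing Gaussian prior variances give both a near minimax rate and valid intervals (Theorem 3.2). For $\beta\ge1$ we find the exact exponent compatible with valid intervals (Theorem 3.3). Hyperpriors on the radius and the truncation, of the form in Theorem 3.4, do not restore uniform coverage.
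3. We construct a prior from several graphs which is adaptively minimax up to a logarithm and satisfies a nonparametric BvM theorem, for all $\beta>0$ and $d\geq1$ (Theorem 3.5). No self-similarity condition is needed.

**Outline.** Section 2 describes the model. Section 3 gives the priors, the coverage results and the two approximation theorems behind them. Section 4 contains the main proofs, and the appendix proves two technical lemmas.

## 2 Model and notations

Let $\mathcal M\subset\mathbb R^D$ be a compact connected $C^\infty$ submanifold of dimension $d$ without boundary. Let $\mu=p\cdot\mathrm{vol}$ be a probability measure on $\mathcal M$, with $p$ positive and $C^\infty$. We observe $\mathbb X^n=(x_i,y_i)_{i\le n}$, where
$$y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\overset{iid}\sim\mu,\qquad \varepsilon_i\overset{iid}\sim\mathcal N(0,\sigma^2),$$
the errors are independent of the covariates, and $\sigma>0$ is known. A function on $\mathcal M$ is identified with the vector of its values at the $x_i$. We put $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$ and write $\mathcal B^\beta$ for the unit ball of the Hölder space $C^\beta(\mathcal M)$.

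For a radius $h$, write $x\sim x'$ if $|x-x'|<h$, and let $\deg_i=\#\{j:x_j\sim x_i\}$. Define
$$Pf(x_i)=\frac1{\deg_i}\sum_{x_j\sim x_i}f(x_j),\qquad L=I-P,\qquad k=nh^d,\qquad w_i=\frac{\deg_i}k,\qquad W=\mathrm{diag}(w).$$
This $L$ is the Laplacian of [17], before rescaling by $h^{-2}$. It is self-adjoint for $\langle f,g\rangle_w=\langle f,Wg\rangle_n$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$, with $\langle\cdot,\cdot\rangle_w$-orthonormal eigenvectors $u_j$. As in [17], we use the following condition.

**Assumption (R).** The radius $h=h_n$ is deterministic, $h\to0$ and $nh^d/\ln n\to\infty$.

Under a prior $\mathcal N(0,\Lambda)$ on $\mathbb R^n$, which may depend on the covariates, the posterior is $\mathcal N(Sy,\sigma^2S)$. Here $S=\Lambda(\Lambda+\sigma^2I)^{-1}$ is symmetric and $0\le S\le I$. For a function $a$, the functional $\psi_a(f)=\langle a,f\rangle_n$ has posterior law
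$$\mathcal N\big(\langle a,Sy\rangle_n,\ \sigma^2\langle a,Sa\rangle_n/n\big),\tag{2.1}$$
and
$$\langle a,Sy\rangle_n=\psi_a(y)-\langle a,(I-S)f_0\rangle_n-\langle(I-S)a,\varepsilon\rangle_n .\tag{2.2}$$
Given the covariates, the efficient estimator $\psi_a(y)$ has law $\mathcal N(\psi_a(f_0),\sigma^2\|a\|_n^2/n)$. The last term of (2.2) is centred Gaussian with variance $\sigma^2\|(I-S)a\|_n^2/n$.

Fix $\alpha\in(0,1)$. We denote by $I_n(a)$ the equal-tailed credible interval of level $1-\alpha$ for $\psi_a(f)$. Its coverage at $f_0$ is $\mathbb P_{f_0}(\psi_a(f_0)\in I_n(a))$. The posterior *contracts at rate $\epsilon_n$ over* $\mathcal B^\beta$ if, for some constant $M$,
$$\sup_{f_0\in\mathcal B^\beta}\mathbb E_{f_0}\Pi\big[\|f-f_0\|_n>M\epsilon_n\mid\mathbb X^n\big]\to0 .$$

**Notations.** Let $\chi$ be the uniform probability density on the unit ball of $\mathbb R^d$, and $\kappa(\omega)=\int e^{i\omega\cdot u}\chi(u)du$. This radial analytic function is a multiple of $|\omega|^{-d/2}J_{d/2}(|\omega|)$, so it takes negative values. We set
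$$\bar\lambda=1-\min\kappa>1,\qquad\lambda_*=\frac{1+\bar\lambda}2,\qquad\mathcal D(f,a)=\int_{\mathcal M}\nabla f\cdot\nabla a\,d\mathrm{vol},\qquad V_a=\sigma^2\int a^2d\mu .$$
Constants in $\lesssim$ may depend on $\mathcal M,p,\sigma$, on smoothness indices and on fixed functions, but not on $n$ or $h$. Statements are for $n$ large enough.

## 3 Main results

### 3.1 Priors

**Prior A (one graph).** For a radius $h$ and variances $\tau_1\ge\dots\ge\tau_n\ge0$, which may depend on the covariates, let
$$f=\sum_{j=1}^n\sqrt{\tau_j}\,Z_ju_j,\qquad Z_j\overset{iid}\sim\mathcal N(0,1).$$
This class contains Prior 1 of [17] with Gaussian coefficients. It also contains all Matérn and heat kernel priors built on $L$, truncated or not.

**Prior B (one graph, chosen by the posterior).** Fix $B>0$ and a sequence $h_-$ satisfying (R). Take any mixture of at most $n^B$ priors of type A. Each component has its own deterministic radius $h\ge h_-$, and has $\tau_j=0$ for $j>Bh^{-d}$. This class contains Prior 2 of [17] with Gaussian coefficients and polynomially many radii, under the support condition of [17, Theorem 3.5].

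**Prior C (all dyadic radii).** Let $E_h$ be the span of the eigenvectors with $\lambda_j\le1/2$ of the graph of radius $h$, and put
$$\Sigma_l=E_{2^{-1}}+E_{2^{-2}}+\dots+E_{2^{-l}} .$$
Draw $l$ uniformly from $\{l_0,\dots,\lceil\log_2n\rceil\}$, where $l_0=\lceil\sqrt{\ln n}\rceil$. Given $l$, let $f$ have independent $\mathcal N(0,1)$ coordinates in a $\langle\cdot,\cdot\rangle_n$-orthonormal basis of $\Sigma_l$. This prior depends only on the pairwise distances of the covariates. We write $Q_l$ for the $\langle\cdot,\cdot\rangle_n$-orthogonal projection on $\Sigma_l$.

### 3.2 Coverage of credible sets

#### 3.2.1 Non adaptive priors

We begin with an exact description of the posterior for a truncated series.

**Theorem 3.1.** *Assume (R) and $h\le n^{-c}$ for some $c>0$. Fix $\theta\in(0,1)$ and take Prior A with $\tau_j=\mathbf 1\{\lambda_j\le\theta\}$. Let $f_0,a\in C^\infty(\mathcal M)$, with $a\neq0$. Then the total variation distance between the posterior law of $\sqrt n(\psi_a(f)-\psi_a(y))$ and $\mathcal N(-B_n,V_a)$ tends to zero in probability, where*
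$$B_n=\frac{A_d(\theta)\,\mathcal D(f_0,a)+o_{\mathbb P}(1)}{\sqrt n\,h^{d-2}},\qquad A_d(\theta)=\frac1{d(2\pi)^d}\int_{\{\kappa<1-\theta\}}|\nabla\ln(1-\kappa)|^2d\omega\in(0,\infty).$$
*If $\mathcal D(f_0,a)\ne0$ and $\sqrt nh^{d-2}\to\ell\in[0,\infty]$, the coverage of $I_n(a)$ tends to*
$$\mathbb P\Big(\Big|Z+\frac{A_d(\theta)\mathcal D(f_0,a)}{\ell\sqrt{V_a}}\Big|\le z_{1-\alpha/2}\Big),\qquad Z\sim\mathcal N(0,1).$$
*This limit is $1-\alpha$ for $\ell=\infty$ and $0$ for $\ell=0$.*

The leading term of the shift does not depend on the design density. If $d\le4$, (R) forces $\ell=\infty$. If $d\geq5$, we have $\ell=\infty$ exactly when $k\gg n^{(d-4)/(2d-4)}$, so graphs of polylogarithmic degree are far too sparse.

One might hope to repair this by changing the variances or enlarging the radius. The first cannot work, and the second costs accuracy.

**Theorem 3.2.** *Let $d\ge5$ and assume (R). Take any Prior A whose posterior is consistent in $\|\cdot\|_n$ at $f_0=0$. Let $a\in C^\infty(\mathcal M)$ be non-constant, and let $\beta>0$.*

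1. *If $\sqrt nh^{d-2}\to0$, the coverage of $I_n(a)$ at $f_0=a$ tends to $0$.*
2. *If the posterior contracts at rate $\epsilon_n$ over $\mathcal B^\beta$, then $\epsilon_n\gtrsim h^\beta$.*

*In particular, contraction over $\mathcal B^\beta$ at a rate $\epsilon_n=o(n^{-\beta/(2d-4)})$ implies that this coverage tends to $0$.*

The rate optimal tuning in [17] has $h=n^{-1/(2\beta+d)}$ up to logarithms. With Gaussian coefficients it falls under part 1 whenever $\beta<d/2-2$. The next result shows that the exponent in Theorem 3.2 is the right one.

**Theorem 3.3.** *Let $d\ge3$ and $\beta\ge1$. Take Prior A with the heat kernel variances and radius*
$$\tau_j=\frac{\sigma^2}n\,e^{t(1/2-\lambda_j)},\qquad t=40\ln n,\qquad h=\max\Big\{n^{-\frac1{2\beta+d}},\ \Big(\frac{\ln^3n}{\sqrt n}\Big)^{\frac1{d-2}}\Big\}.$$
*The posterior contracts at rate $h^\beta$ over $\mathcal B^\beta$. For every non-zero $a\in C^\infty(\mathcal M)$, uniformly over $f_0\in\mathcal B^\beta$, the posterior law of $\sqrt n(\psi_a(f)-\psi_a(y))$ tends to $\mathcal N(0,V_a)$ in total variation, in probability, and the coverage of $I_n(a)$ tends to $1-\alpha$.*

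No procedure beats the minimax rate. Hence for $\beta\geq1$ and $d\geq3$, the best rate of a Prior A satisfying (R) and giving valid intervals is, up to logarithms,
$$n^{-\beta/\max(2\beta+d,\ 2d-4)} .$$
For $\beta<1$ we prove only the lower bound.

#### 3.2.2 Adaptive priors

Letting the posterior choose the graph does not give uniformly valid intervals.

**Theorem 3.4.** *Let $d\ge5$ and $\beta>0$. Suppose that the posterior of a Prior B contracts over $\mathcal B^\beta$ at a rate $\epsilon_n=o(n^{-\beta/(2d-4)})$. Then for every non-constant $a\in C^\infty(\mathcal M)$,*
$$\inf_{f_0\in\mathcal B^\beta}\mathbb P_{f_0}\big(\psi_a(f_0)\in I_n(a)\big)\to0 .$$

Using several graphs at once does. For a set $\mathcal A$ of functions, write $\|g\|_{\mathcal A}=\sup_{a\in\mathcal A}|\langle a,g\rangle_n|$.

**Theorem 3.5.** *Take Prior C. Let $d\geq1$, $\beta>0$ and $\gamma>d/2$, and let $\mathcal A\subset\mathcal B^\gamma$ contain a non-zero function. The following hold uniformly over $f_0\in\mathcal B^\beta$.*

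1. *The posterior contracts at rate $(\ln n/n)^{\beta/(2\beta+d)}$.*
2. *A posterior draw $f$ can be coupled with a vector $\zeta\sim\mathcal N(0,\sigma^2I_n)$, independent of the data, so that*
$$\sqrt n\,\|f-y-\zeta\|_{\mathcal B^\gamma}\to0\quad\text{in probability.}$$
3. *For each non-zero $a\in C^\gamma(\mathcal M)$, the coverage of $I_n(a)$ tends to $1-\alpha$. If $\bar f$ is the posterior mean and $\mathcal C_n=\{f:\|f-\bar f\|_{\mathcal A}\le r_n\}$ has posterior mass $1-\alpha$, then $\mathbb P_{f_0}(f_0\in\mathcal C_n)\to1-\alpha$.*

Part 2 is a nonparametric BvM theorem in the sense of [5]. Simultaneously for all $a\in\mathcal B^\gamma$, the posterior fluctuations around the efficient estimators reproduce the sampling law of these estimators. The condition $\gamma>d/2$ is the usual one for white noise to be bounded on $\mathcal B^\gamma$.

Taking for $\mathcal A$ the restrictions to $\mathcal M$ of a ball of $C^\gamma(\mathbb R^D)$ makes $\mathcal C_n$ independent of any knowledge of $\mathcal M$. The radii of the balls $\mathcal B^\beta$ and $\mathcal B^\gamma$ affect only constants.

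### 3.3 Approximation results

Theorems 3.1, 3.2 and 3.4 rest on the following description of how a smooth function leaks into the upper part of the graph spectrum. Let $\mathfrak m$ be the image of the measure $|\nabla\kappa|^2d\omega/(d(2\pi)^d)$ under the map $1-\kappa$. It is finite by Plancherel's theorem. Since $\kappa$ is analytic and non-constant, $\mathfrak m$ has no atoms and gives positive mass to $(\lambda_*,2]$.

**Theorem 3.6.** *Assume (R) and $h\le n^{-c}$ for some $c>0$. Let $a\in C^\infty(\mathcal M)$, and let $F$ be continuous on $[0,2]$ and zero near $0$. For all $\delta,H>0$, with probability at least $1-n^{-H}$,*
$$\Big|\,nh^{d-2}\|F(L)a\|_n^2-\mathcal D(a,a)\int\frac{F(\lambda)^2}{\lambda^2}\,d\mathfrak m(\lambda)\Big|\le\delta .$$

The theorem holds for every admissible sequence of radii, so the probability bound is uniform over $h\in[h_-,n^{-c}]$.

Part of the leaked mass lies above $\lambda_*>1$, while all but $o(n)$ eigenvalues lie near $1$. A prior with non-increasing variances can fit this part only by fitting noise in most directions. This is why Theorem 3.2 applies to every choice of variances.

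Prior C instead represents each frequency of $a$ on a graph whose radius is close to the corresponding wavelength. This reduces the random error from $h^{1-d/2}n^{-1/2}$ to almost $n^{-1/2}$.

**Theorem 3.7.** *Let $\gamma>d/2$ and $\iota\in(0,1)$, and let $l_*$ satisfy $2^{dl_*}\le n^{1-c}$ for some $c>0$. With probability tending to one, for all $l_0\le l\le l_*$ we have $\dim\Sigma_l\lesssim2^{dl}$ and*
$$\delta_l:=\sup_{a\in\mathcal B^\gamma}\|(I-Q_l)a\|_n\lesssim2^{-(1-\iota)\gamma l}+2^{\iota dl/2}\sqrt{\frac{\ln n}n}.$$

## 4 Main proofs

### 4.1 Three lemmas

Let $K\phi(x)$ be the $\mu$-average of $\phi$ over $\{x':x'\sim x\}$. Put
$$T=I-K,\qquad w_0(x)=h^{-d}\mu\{x':x'\sim x\},\qquad\eta=\sqrt{\ln n/k}.$$
The operator $T$ is the deterministic counterpart of $L$ used in [17]. It is self-adjoint on $L^2(w_0\mu)$, with spectrum in $[0,2]$.

We use the standard Littlewood–Paley decomposition, obtained from the Euclidean one with charts and a partition of unity. Every $f\in\mathcal B^\beta$ can be written
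$$f=\sum_{j\ge0}f^{(j)},\qquad\|f^{(j)}\|_{C^s}\le C_s2^{j(s-\beta)}\quad\text{for all integers }s\ge0.\tag{4.1}$$

The first lemma is a version, uniform in the function, of estimates in [17, Section 4]. It and the second lemma are proved in the appendix.

**Lemma 4.1.** *Fix an integer $m\geq1$ and $H>0$, and let $h$ and $\eta$ be small enough. Then $w_0=p/\chi(0)+O(h)$, and*
$$\|T\phi\|_{C^s}\lesssim h^2\|\phi\|_{C^{s+2}}\quad(s\in\mathbb N),\qquad\|T^mf\|_\infty\lesssim h^\beta\quad(f\in\mathcal B^\beta,\ \beta<2m).\tag{4.2}$$
*There is an event $\mathcal G$, determined by the covariates and of probability at least $1-n^{-H}$, on which:*

*(a) $\max_i|w_i-w_0(x_i)|\lesssim\eta$, the norms $\|\cdot\|_w$ and $\|\cdot\|_n$ are equivalent, and $\#\{j:|1-\lambda_j|\ge u\}\lesssim u^{-2}h^{-d}$ for all $u>0$;*

*(b) for all $\phi\in C^{2m}(\mathcal M)$,*
$$\|L^m\phi\|_\infty\lesssim h^{2m}\|\phi\|_{C^{2m}}+\eta\max_{1\le s\le2m}h^s\|\phi\|_{C^s};$$

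*(c) if $h\le n^{-c}$ and $\beta<2m$, then $\|L^mf\|_\infty\lesssim h^\beta+k^{-1/2}$ for all $f\in\mathcal B^\beta$.*

Write $\mathrm{osc}(\phi)=\sup_{x\sim x'}|\phi(x)-\phi(x')|$, and $\|\cdot\|_2$ for the norm of $L^2(\mu)$. For a random variable $U$, put $|U|_{\mathcal G}=(\mathbb E[U^2\mathbf 1_{\mathcal G}])^{1/2}$.

**Lemma 4.2.** *Let $\phi,g$ be deterministic functions on $\mathcal M$, and let $F\in C^2[0,2]$. Then*

*(a) $\big|\,\|(L-T)\phi\|_n\big|_{\mathcal G}\lesssim k^{-1/2}\min\{\|\phi\|_2,\mathrm{osc}(\phi)\}$;*

*(b) $\big|\,\|F(L)\phi-F(T)\phi\|_n\big|_{\mathcal G}\lesssim k^{-1/2}\|F\|_{C^2}\|\phi\|_2$;*

*(c) $|\langle g,(L-T)\phi\rangle_w|_{\mathcal G}\lesssim(k^{-1}+n^{-1/2})\,\|g\|_2\,\mathrm{osc}(\phi)$.*

Finally, let $Q_+=\mathbf 1_{[\lambda_*,2]}(L)$.

**Lemma 4.3.** *Assume (R). On $\mathcal G$, if a Prior A has $n\tau_j\le1$ for all $j>n/2$, then for all $\phi\in\mathbb R^n$,*
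$$\langle\phi,(I-S)\phi\rangle_n\ge\|(I-S)\phi\|_n^2\gtrsim\|Q_+\phi\|_w^2 .$$

*Proof.* The first inequality follows from $0\le S\le I$. For the second, put $v=(I-S)\phi$. Then
$$\sigma^2S\phi=\Lambda v=\sum_jn\tau_j\langle u_j,W^{-1}v\rangle_w\,u_j .$$
By Lemma 4.1(a), only $O(h^{-d})=o(n)$ eigenvalues are at least $\lambda_*$, so their indices exceed $n/2$. Hence $\|Q_+S\phi\|_w\le\sigma^{-2}\|W^{-1}v\|_w\lesssim\|v\|_n$. Since $\phi=v+S\phi$, the claim follows. ∎

### 4.2 Proof of Theorem 3.6

Note that $h^{2-d}/n=h^2/k$. We use the event $\mathcal G$ with $m$ and $H$ as large as needed.

*Step 1: reduction to moments.* Put $\xi=(L-T)a$ and $\tilde F(\lambda)=F(\lambda)/\lambda$. Then
$$F(L)a=\tilde F(L)\xi+\tilde F(L)Ta .$$
Since $|\tilde F(\lambda)|\lesssim\lambda^m$, (4.2) and Lemma 4.1(b) give
$$\|\tilde F(L)Ta\|_n\lesssim\|L^mTa\|_\infty\lesssim h^{2m+2}+\eta h^3=o(h/\sqrt k).$$
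The last step uses $h\le n^{-c}$ and a large $m$. By the Weierstrass theorem, it now suffices to show that for fixed integers $l,l'\ge0$,
$$\frac k{h^2}\langle P^l\xi,P^{l'}\xi\rangle_n\to\frac{\mathcal D(a,a)}{d(2\pi)^d}\int\kappa^{l+l'}|\nabla\kappa|^2d\omega,\tag{4.3}$$
in the sense that any fixed deviation has probability smaller than every power of $n$. The case $l=l'=0$ controls the error made in approximating $\tilde F$ by a polynomial.

Define the kernels
$$P_0(x,z)=\frac{\mathbf 1\{x\sim z\}}{h^dw_0(x)},\qquad G(x,z)=P_0(x,z)\big(Ka(x)-a(z)\big).$$
We have $|G(x,z)|\lesssim h^{1-d}\mathbf 1\{x\sim z\}$ and $\int G(x,z)\,d\mu(z)=0$. Let $\hat P$ be the matrix $(P_0(x_i,x_j)/n)$, and let $\hat\xi(x_i)=n^{-1}\sum_jG(x_i,x_j)$.

Then $P$ and $\xi$ are obtained from $\hat P$ and $\hat\xi$ by multiplying row $i$ by $w_0(x_i)/w_i$, which is $1+o(1)$ uniformly on $\mathcal G$. So it suffices to prove (4.3) for
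$$\Theta=\langle\hat P^l\hat\xi,\hat P^{l'}\hat\xi\rangle_n .$$
We may also replace the sample by a Poisson process of intensity $n\mu$, keeping the normalisation by $n$. Indeed, this process has exactly $n$ points with probability of order $n^{-1/2}$.

*Step 2: the mean.* The variable $\Theta$ is $n^{-(l+l'+3)}$ times a sum over paths of $l+l'+3$ sample points. The two end edges of a path carry the kernel $G$, with the endpoint as second argument. The other edges carry $P_0$.

Group the paths according to which positions hold the same point, and apply the Mecke formula. A pattern with $l+l'+3-q$ distinct points contributes at most a constant times
$$n^{-q}\cdot h^2h^{-d(l+l'+2)}\cdot h^{d(l+l'+2-q)}=h^2k^{-q}.$$
If an endpoint occupies no other position, the contribution vanishes because $G$ is centred. Thus $q=0$ contributes nothing, and for $q=1$ only the pattern with equal endpoints remains. Therefore
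$$\mathbb E\Theta=\frac1n\iint\big(K^lG(\cdot,z)\big)(x)\,\big(K^{l'}G(\cdot,z)\big)(x)\,d\mu(x)d\mu(z)+O(h^2k^{-2}).$$

Write $x=\exp_z(hu)$. As $h\to0$, the function $h^{d-1}G(x,z)$ converges boundedly and almost everywhere to $g_z(u)/p(z)$, where $g_z(u)=(\nabla a(z)\cdot u)\chi(u)$. In the same coordinates, $K$ converges to convolution with $\chi$, and $h^{-d}d\mu(x)$ converges to $p(z)du$. All supports are bounded in $u$. By dominated convergence,
$$\frac k{h^2}\mathbb E\Theta\to\int_{\mathcal M}\int_{\mathbb R^d}(\chi^{*l}*g_z)(\chi^{*l'}*g_z)\,du\,d\mathrm{vol}(z).$$
The Fourier transform of $g_z$ has modulus $|\nabla a(z)\cdot\nabla\kappa|$. Plancherel's theorem and the radial symmetry of $\kappa$ identify this limit with the right side of (4.3).

*Step 3: concentration.* Partition $\mathcal M$ into the Voronoi cells of a maximal $h$-separated set. There are $O(h^{-d})$ cells. Write $\Theta=\sum_c\Theta_c$, where $\Theta_c$ collects the terms of the scalar product whose vertex lies in cell $c$.

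Fix $H'>0$. By Bernstein's inequality, outside an event of probability $n^{-H'}$, all degrees and cell counts are $O(k)$ and $\|\hat\xi\|_\infty\lesssim h\eta$. In that case
$$|\Theta_c|\le C_{H'}\,h^d\,\frac{h^2\ln n}k\quad\text{for all }c .$$
Truncate each $\Theta_c$ at this level. The second moments of the $\Theta_c$ are bounded by a fixed power of $n$. So for large $H'$, truncation changes $\mathbb E\Theta$ by $o(h^2/k)$.

Each $\Theta_c$ depends only on the points within distance $O(h)$ of $c$. The cells therefore split into a bounded number of classes, with independent variables in each class. By Hoeffding's inequality, the truncated sum deviates from its mean by $\delta h^2/k$ with probability at most $C\exp(-c'\delta^2h^{-d}/\ln^2n)$. Since $h\le n^{-c}$, this is smaller than every power of $n$. ∎

Apply the theorem with $F(\lambda)=(\lambda-\lambda_*)_+$. For a non-constant $a\in C^\infty(\mathcal M)$ and each $h\in[h_-,n^{-c}]$, we obtain
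$$\|Q_+a\|_w^2\gtrsim h^{2-d}/n\quad\text{with probability at least }1-n^{-H}.\tag{4.4}$$

### 4.3 Proof of Theorem 3.1

Let $Q$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection on $\Sigma=\mathrm{span}\{u_j:\lambda_j\le\theta\}$. On $\mathcal G$, the matrix $\Lambda$ has range $\Sigma$ and its non-zero eigenvalues are of order $n$. Hence $\|S-Q\|=O(1/n)$. Also $\|(I-Q)a\|_n\lesssim\|La\|_\infty\to0$.

By (2.1) and (2.2), the normal approximation holds with $B_n=\sqrt n\langle a,(I-Q)f_0\rangle_n$. By polarization, it remains to prove that for every smooth $a$,
$$nh^{d-2}\|(I-Q)a\|_n^2\to A_d(\theta)\mathcal D(a,a)\quad\text{in probability.}\tag{4.5}$$

Fix a small $\delta>0$. Let $F$ be continuous with values in $[0,1]$, equal to $0$ on $[0,\theta+\delta]$ and to $1$ on $[\theta+2\delta,2]$. Then $a-F(L)a$ is the sum of an element of $\Sigma$ and a vector with spectral support in $[\theta,\theta+2\delta]$. By Theorem 3.6, the squared norm of this last vector is at most
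$$C\big(\mathfrak m[\theta-\delta,\theta+3\delta]+o_{\mathbb P}(1)\big)h^2/k .$$

We next show that $F(L)a$ is nearly orthogonal to $\Sigma$ for $\langle\cdot,\cdot\rangle_n$. On $\mathcal G$ we have $|w_i^{-1}-w_j^{-1}|=o(1)$ uniformly over the edges, so the commutator $[P,W^{-1}]$ has norm $o(1)$. By polynomial approximation, the same holds for $[F_1(L),W^{-1}]$ whenever $F_1$ is continuous. Choose $F_1$ equal to $0$ on $[0,\theta]$ and to $1$ on $[\theta+\delta,2]$. For $g\in\Sigma$,
$$|\langle F(L)a,g\rangle_n|=|\langle F(L)a,[F_1(L),W^{-1}]g\rangle_w|\le o(1)\|F(L)a\|_n\|g\|_n .$$
Thus $\|(I-Q)F(L)a\|_n=(1+o(1))\|F(L)a\|_n$.

Apply Theorem 3.6 and let $\delta\to0$. Since $\mathfrak m$ has no atoms and $A_d(\theta)=\int_{\lambda>\theta}\lambda^{-2}d\mathfrak m$, we obtain (4.5). The coverage formula follows because $\sqrt n\langle a,\varepsilon\rangle_n$ converges in law to $\mathcal N(0,V_a)$. ∎

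### 4.4 Proof of Theorem 3.2

Suppose that $\mathcal G$ holds and that $n\tau_j>1$ for some $j>n/2$. By monotonicity, $\Lambda\ge n^{-1}\sum_{i\le j}u_iu_i^T$. So $\Lambda$ has more than $n/2$ eigenvalues bounded below by a positive constant, and so does the posterior covariance. By Anderson's inequality, every $\|\cdot\|_n$-ball of a small fixed radius then has posterior mass at most $1/2$.

Consistency therefore implies that the hypothesis of Lemma 4.3 holds with probability tending to one.

*Part 1.* Lemma 4.3 and (4.4) give $\sqrt n\langle a,(I-S)a\rangle_n\to\infty$ in probability. The noise terms in (2.2) are $O_{\mathbb P}(n^{-1/2})$, and so is the posterior standard deviation in (2.1). Hence at $f_0=a$, the interval $I_n(a)$ lies entirely below $\psi_a(f_0)$ with probability tending to one.

*Part 2.* Let $\vartheta$ be smooth with $|\nabla\vartheta|=1$ on an open subset of $\mathcal M$, for instance the geodesic distance to a point, on a small annulus. Let $b\ne0$ be a smooth function with compact support in this set. Choose $\omega_0>0$ such that $\kappa$ attains its minimum on the sphere of radius $\omega_0$, and put
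$$\phi=b\cos(\omega_0\vartheta/h).$$
A first order expansion of $b$ and $\vartheta$ in formula (A.1) of the appendix gives $T\phi=\bar\lambda\phi+O(h)$ uniformly. With Lemma 4.2(a), this yields $\|(L-\bar\lambda)\phi\|_w=o_{\mathbb P}(1)$. Since $\lambda_*<\bar\lambda$, it follows that $\|(I-Q_+)\phi\|_w=o_{\mathbb P}(1)$. Moreover $\|\phi\|_n^2\to\frac12\int b^2d\mu>0$ in probability.

For a small constant $c_0$, the function $f_0=c_0h^\beta\phi$ belongs to $\mathcal B^\beta$. Lemma 4.3 gives $\|(I-S)f_0\|_n>c_1h^\beta$ with probability tending to one, for some $c_1>0$.

Given the covariates, and averaging over the noise, a posterior draw of $f-f_0$ is symmetric about $-(I-S)f_0$. A closed ball that does not contain the centre of symmetry has probability at most $1/2$. Thus
$$\mathbb E_{f_0}\Pi\big[\|f-f_0\|_n\le c_1h^\beta\mid\mathbb X^n\big]\le\tfrac12+o(1),$$
which proves part 2.

Finally, if $\epsilon_n=o(n^{-\beta/(2d-4)})$, part 2 gives $h=o(n^{-1/(2d-4)})$. This is the hypothesis of part 1. ∎

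### 4.5 Proof of Theorem 3.3

All bounds below are uniform over $f_0\in\mathcal B^\beta$. Take $m$ with $2m>\beta$ and $h^{2m}\le1/n$, and work on $\mathcal G$. Put
$$r(\lambda)=\big(1+e^{t(1/2-\lambda)}\big)^{-1/2},\qquad\Gamma=I-r(L)^2+r(L)Wr(L).$$
The operator $\Gamma$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$ and bounded below by $\min(1,\min_iw_i)$. Since $\Lambda=\sigma^2(r(L)^{-2}-I)W^{-1}$, we have
$$I-S=W\big(W+r(L)^{-2}-I\big)^{-1}=W\,r(L)\,\Gamma^{-1}r(L).\tag{4.6}$$
On $[0,1/4]$ we have $r\le n^{-5}$. Using a smooth cutoff between $1/8$ and $1/4$, we can therefore write $r(\lambda)=F(\lambda)\lambda^m+O(n^{-5})$ on $[0,2]$, with
$$\|F\|_\infty\lesssim1,\qquad\|F\|_{C^2}+\|r\|_{C^2}\lesssim t^2 .$$

*Contraction.* By (4.6) and Lemma 4.1(c),
$$\|(I-S)f_0\|_n\lesssim h^\beta+k^{-1/2}\lesssim h^\beta .$$
The ordered eigenvalues of $\Lambda$ are comparable to $n\tau_j$. So Lemma 4.1(a) gives
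$$\operatorname{tr}S\lesssim\#\{j:\lambda_j\le3/4\}+n^{-9}\lesssim h^{-d}.$$
Given the covariates, and averaging over the noise, $f-f_0$ has law $\mathcal N(-(I-S)f_0,\sigma^2(S+S^2))$. Chebyshev's inequality now gives contraction at rate $h^\beta$.

*Reduction to the bias.* By (4.6), $\|(I-S)a\|_n\to0$. In view of (2.1) and (2.2), it remains to prove that
$$\langle a,(I-S)f_0\rangle_n=O_{\mathbb P}(t^2h^2/k)+o_{\mathbb P}(n^{-1/2}).\tag{4.7}$$
This suffices because our choice of $h$ gives $t^2h^2/k\lesssim n^{-1/2}/\ln n$. The Cauchy–Schwarz inequality alone would leave a term $h^{\beta+1}k^{-1/2}$, which can be too large. We remove it by separating a deterministic part.

*Proof of (4.7).* By (4.6), the left side equals $\langle e,L^ma\rangle_w+O(n^{-5})$, where
$$e=F(L)\Gamma^{-1}F(L)L^mf_0 .$$
Put $\Gamma_0=I-r(T)^2+r(T)w_0r(T)$. It has a bounded inverse on $L^2(\mu)$, for the same reason as $\Gamma$. Define the deterministic function
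$$e_0=F(T)\Gamma_0^{-1}F(T)T^mf_0 .$$
By (4.2), $\|e_0\|_2\lesssim h^\beta\le h$. The same bound holds for each intermediate function in this product, starting from $T^mf_0$.

Since $\beta\ge1$, all the functions $T^if_0$ and $T^ia$ with $0\le i\le m$ have oscillation $O(h)$. We use the identity
$$L^m-T^m=\sum_{i<m}L^{m-1-i}(L-T)T^i.\tag{4.8}$$
With Lemma 4.2(a) and $\|T^ma\|_\infty\lesssim1/n$, it gives
$$\|L^mf_0-T^mf_0\|_n+\|L^ma\|_n=O_{\mathbb P}(h/\sqrt k).\tag{4.9}$$

For deterministic $\phi$, Lemmas 4.1(a) and 4.2(b) give $\|(\Gamma-\Gamma_0)\phi\|_n=O_{\mathbb P}(t^2k^{-1/2}\|\phi\|_2)$. The same bound then holds for
$$\Gamma^{-1}\phi-\Gamma_0^{-1}\phi=\Gamma^{-1}(\Gamma_0-\Gamma)\Gamma_0^{-1}\phi .$$
Replace the factors of $e$ by those of $e_0$ one at a time, from right to left. At each step a difference of operators acts on a deterministic function and is followed by bounded operators. We find
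$$\|e-e_0\|_n=O_{\mathbb P}(t^2h/\sqrt k).$$
By (4.9), $\langle e-e_0,L^ma\rangle_w=O_{\mathbb P}(t^2h^2/k)$.

For the remaining term, (4.8) and self-adjointness give
$$\langle e_0,L^ma\rangle_w=O_{\mathbb P}(1/n)+\sum_{i<m}\langle L^{m-1-i}e_0,(L-T)T^ia\rangle_w .$$
By Lemma 4.2(a) and (b), replacing $L^{m-1-i}e_0$ by $T^{m-1-i}e_0$ costs $O_{\mathbb P}(h^2/k)$. By Lemma 4.2(c), each resulting term is $O_{\mathbb P}(h^2/k+h^2/\sqrt n)$. This proves (4.7). ∎

### 4.6 Proof of Theorem 3.4

Rescaling $a$ does not change the coverage, so assume $\|a\|_{C^\beta}\le1/2$. Put $\rho=n^{-1/(2d-4)}/M_n$, where $M_n\to\infty$ so slowly that $M_n\le\ln n$ and $\epsilon_n=o(\rho^\beta)$.

Choose of the order of $\rho^{-d}$ smooth bumps $b_i$, with separated supports of radius $\rho$ and height a small multiple of $\rho^\beta$. Let $s_i$ be independent uniform signs, and put
$$g=\sum_is_ib_i,\qquad f_0=a+g\in\mathcal B^\beta .$$
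We show that the coverage, averaged over the signs, tends to zero.

The $b_i$ are orthogonal for $\langle\cdot,\cdot\rangle_n$. Since $d\geq5$, $n\rho^d$ grows polynomially. So with probability tending to one, $\|b_i\|_n^2\asymp\rho^{2\beta+d}$ for all $i$. Let $A$ be a large constant.

*Components with $h>A\rho$.* Such a component is supported on a subspace $\Sigma$ of dimension at most $BA^{-d}\rho^{-d}$. Given the covariates, and for $A$ large,
$$\mathbb E_s\operatorname{dist}_n(f_0,\Sigma)^2\ge\sum_i\|b_i\|_n^2-\dim\Sigma\cdot\max_i\|b_i\|_n^2\gtrsim\rho^{2\beta}.$$
The distance is a convex function of $s$ with Lipschitz constant $O(\rho^{\beta+d/2})$. Talagrand's inequality [20] states that a convex $1$-Lipschitz function of independent signs deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. Hence $\operatorname{dist}_n(f_0,\Sigma)\gtrsim\rho^\beta$ outside an event of probability $4e^{-c\rho^{-d}}$.

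A union bound makes this true for all these components at once. Since $\epsilon_n=o(\rho^\beta)$, the contraction hypothesis shows that their total posterior weight tends to zero in probability.

*Components with $h\le A\rho$.* For each of them put $\Delta=\langle a,(I-S)a\rangle_n$, so that $\|(I-S)a\|_n^2\le\Delta$. Lemma 4.3 applies because $Bh^{-d}<n/2$. By (4.4) and a union bound, with probability tending to one they all satisfy
$$\Delta\gtrsim\rho^{2-d}/n=M_n^{d-2}n^{-1/2}.$$
Sub-Gaussian tail bounds for the signs and the noise give, again for all of them at once,
$$|\langle(I-S)a,g\rangle_n|+|\langle(I-S)a,\varepsilon\rangle_n|\lesssim\big(\rho^{\beta+d/2}+n^{-1/2}\big)\sqrt{\Delta\ln n}=o(\Delta).$$
The last step uses $\rho^d\ln n=o(n^{-1/2})$.

By (2.2), with probability tending to one, the posterior mean of $\psi_a(f)-\psi_a(f_0)$ is at most $-\Delta/2$ in each of these components. The posterior standard deviation is $O(n^{-1/2})=o(\Delta)$.

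Combining the two cases, $\Pi[\psi_a(f)<\psi_a(f_0)-n^{-1/2}\mid\mathbb X^n]\to1$ in probability. So the average coverage tends to zero. ∎

### 4.7 Proof of Theorem 3.7

Take $m$ with $2m\iota\ge\gamma$. Intersect the events $\mathcal G$ for the $O(\ln n)$ dyadic radii between $2^{-l_*}$ and a small constant.

Lemma 4.1(a) gives $\dim E_h\lesssim h^{-d}$ for these radii. For the finitely many larger radii, degrees are of order $n$ by monotonicity, and $\dim E_h\le4\operatorname{tr}P^2\lesssim1$. Summing gives $\dim\Sigma_l\lesssim2^{dl}$.

By the spectral theorem, for every vector $\phi$,
$$\operatorname{dist}_n(\phi,E_h)\lesssim\|L^m\phi\|_\infty.\tag{4.10}$$
Decompose $a\in\mathcal B^\gamma$ as in (4.1), and put $s=\lceil\iota l\rceil$. For $j\le l-s$, approximate $a^{(j)}$ in $E_{2^{-(j+s)}}$, which is contained in $\Sigma_l$. By (4.10) and Lemma 4.1(b), the error is at most a constant times
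$$2^{-j\gamma}\Big(2^{-2ms}+2^{(j+s)d/2}\sqrt{\ln n/n}\Big).$$
Since $\gamma>d/2$, these errors sum to $O(2^{-\gamma l}+2^{sd/2}\sqrt{\ln n/n})$. The blocks with $j>l-s$ have total uniform norm $O(2^{-(l-s)\gamma})$. Adding the two bounds proves the theorem. ∎

### 4.8 Proof of Theorem 3.5

Choose $l_*$ with $2^{l_*}\asymp(n/\ln n)^{1/(2\beta+d)}$, and put
$$\epsilon_n=2^{-\beta l_*}\asymp\sqrt{2^{dl_*}\ln n/n}.$$
Choose $\iota>0$ so small that
$$(1-\iota)\gamma>d/2,\qquad(1+\iota)d<2\beta+d.\tag{4.11}$$
Write $D_l=\dim\Sigma_l$. We work on an event of probability tending to one on which the conclusions of Theorem 3.7 hold, together with
$$\|(I-Q_{l_*})f_0\|_n\lesssim\epsilon_n\tag{4.12}$$
and, for all $l<l'$,
$$n\|Q_l\varepsilon\|_n^2\lesssim D_l+\ln n,\qquad n\|(Q_{l'}-Q_l)\varepsilon\|_n^2\lesssim D_{l'}-D_l+\ln n.\tag{4.13}$$
Here (4.12) follows from (4.10) and Lemma 4.1(c). The bounds (4.13) follow from chi-square tail bounds, since the spaces $\Sigma_l$ are nested.

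*Step 1: the selected level.* Let $\varrho=n/(n+\sigma^2)$. The posterior weight of level $l$ is proportional to
$$m_l=(1+n/\sigma^2)^{-D_l/2}\exp\Big(\frac{\varrho\,n\|Q_ly\|_n^2}{2\sigma^2}\Big).$$
A posterior draw is obtained by drawing $l$ with these weights, drawing $\zeta\sim\mathcal N(0,\sigma^2I_n)$ independently, and setting
$$f=\varrho\,Q_ly+\sqrt\varrho\,Q_l\zeta.\tag{4.14}$$
Call $l$ *plausible* if $m_l\ge n^{-1}\max_{l'}m_{l'}$. The other levels have total weight $O(\ln n/n)$.

Let $l$ be plausible. For $l<l'\le l_*$, the inequality $m_l\ge m_{l'}/n$ gives $n\|(Q_{l'}-Q_l)y\|_n^2\lesssim D_{l'}\ln n$. By (4.13),
$$\|(Q_{l'}-Q_l)f_0\|_n\lesssim\sqrt{2^{dl'}\ln n/n}.\tag{4.15}$$
If instead $l>l_*$, the inequality $m_l\ge m_{l_*}/n$, together with (4.12) and (4.13), gives
$$(D_l-D_{l_*})\ln(1+n/\sigma^2)\lesssim n\epsilon_n^2+(D_l-D_{l_*})+\ln n .$$
In both cases,
$$D_l\lesssim2^{dl_*},\qquad\|(I-Q_l)f_0\|_n\lesssim\epsilon_n .$$
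With (4.13), (4.14) and the chi-square bound for $Q_l\zeta$, this proves part 1.

*Step 2: the bias.* Let $l<l_*$ be plausible, and let $a\in\mathcal B^\gamma$. By orthogonality,
$$\langle a,(I-Q_l)f_0\rangle_n=\sum_{j=l}^{l_*-1}\langle(I-Q_j)a,(Q_{j+1}-Q_j)f_0\rangle_n+\langle(I-Q_{l_*})a,(I-Q_{l_*})f_0\rangle_n .$$
We have $\|(Q_{j+1}-Q_j)f_0\|_n\le\|(Q_{j+1}-Q_l)f_0\|_n$, so (4.15) bounds the terms of the sum. The last term is bounded by (4.12). For $l\ge l_*$, the left side is directly $O(\delta_{l_*}\epsilon_n)$.

For every plausible level, Theorem 3.7 therefore gives
$$\sqrt n\,\|(I-Q_l)f_0\|_{\mathcal B^\gamma}\lesssim\sqrt{\ln n}\sum_{j=l_0}^{l_*}2^{dj/2}\delta_j\lesssim\sqrt{\ln n}\;2^{-((1-\iota)\gamma-d/2)l_0}+\frac{2^{(1+\iota)dl_*/2}\ln n}{\sqrt n}.$$
This tends to zero by (4.11) and $l_0\ge\sqrt{\ln n}$.

*Step 3: the noise.* Given the covariates, the process $a\mapsto\sqrt n\langle(I-Q_l)a,\varepsilon\rangle_n$ is centred Gaussian on $\mathcal B^\gamma$. Its canonical distance is at most $\sigma\|a-a'\|_\infty$, and its standard deviations are at most $\sigma\delta_{l_0}$ for every $l\geq l_0$.

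The uniform metric entropy of $\mathcal B^\gamma$ at scale $u$ is $O(u^{-d/\gamma})$. Dudley's entropy bound [9, Section 2.3] thus gives
$$\mathbb E\Big[\max_l\sqrt n\,\|(I-Q_l)\varepsilon\|_{\mathcal B^\gamma}\ \Big|\ x_{1:n}\Big]\lesssim\ln n\int_0^{\delta_{l_0}}u^{-d/(2\gamma)}du\to0,$$
because $\delta_{l_0}\lesssim2^{-c\sqrt{\ln n}}$. The same holds for $\zeta$.

By (4.14), $f-y-\zeta$ equals $-(I-Q_l)(f_0+\varepsilon+\zeta)$, up to a vector of $\|\cdot\|_n$-norm $O_{\mathbb P}(1/n)$. Steps 2 and 3 now prove part 2.

*Step 4: coverage.* The posterior mean is a weighted average of the vectors $\varrho Q_ly$, and the levels that are not plausible have weight $O(\ln n/n)$. So Steps 2 and 3 also give $\sqrt n\|\bar f-y\|_{\mathcal B^\gamma}\to0$ in probability. Hence
$$\sqrt n\|f-\bar f\|_{\mathcal A}=\sqrt n\|\zeta\|_{\mathcal A}+o_{\mathbb P}(1),\qquad\sqrt n\|f_0-\bar f\|_{\mathcal A}=\sqrt n\|\varepsilon\|_{\mathcal A}+o_{\mathbb P}(1).$$
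Given the covariates, the two leading terms have the same law, which does not involve $f_0$.

By the law of large numbers and the entropy bound, this law converges almost surely to that of $\sup_{a\in\mathcal A}|\mathbb G(a)|$. Here $\mathbb G$ is the tight centred Gaussian process with covariance $\sigma^2\int aa'd\mu$. The norm of a non-zero centred Gaussian vector in a separable Banach space has a distribution function that is continuous, and strictly increasing on $(0,\infty)$.

It follows that $\sqrt n\,r_n$ converges in probability to the $(1-\alpha)$-quantile of this law, and that $\mathbb P_{f_0}(f_0\in\mathcal C_n)\to1-\alpha$. The same argument with a single signed functional gives the statement for $I_n(a)$. All bounds were uniform over $f_0\in\mathcal B^\beta$. ∎

## References

[1] S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. Preprint, 2023.

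[2] A. Bertozzi, X. Luo, A. Stuart and K. Zygalakis. Uncertainty quantification in graph-based classification of high dimensional data. *SIAM/ASA J. Uncertain. Quantif.*, 2018.

[3] P. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 2003.

[4] J. Bramble, J. Pasciak and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

[5] I. Castillo and R. Nickl. Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.*, 2013.

[6] I. Castillo and J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*, 2015.

[7] D. Dunson, H.-T. Wu and N. Wu. Graph based Gaussian processes on restricted domains. *J. R. Stat. Soc. B*, 2022.

[8] C. Durastanti. Spectral Bayesian regression on the sphere. arXiv:2601.20528.

[9] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

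[10] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

[11] A. Green, S. Balakrishnan and R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

[12] A. Kirichenko and H. van Zanten. Estimating a smooth function on a large graph by Bayesian Laplacian regularisation. arXiv:1511.02515.

[13] B. Knapik, A. van der Vaart and H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.*, 2011.

[14] K. Ray. Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.*, 2017.

[15] V. Rivoirard and J. Rousseau. Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.*, 2012.

[16] P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

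[17] P. Rosa and J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

[18] J. Rousseau and B. Szabó. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.*, 2020.

[19] D. Sanz-Alonso and R. Yang. Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. arXiv:2008.11809.

[20] M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.

## A Proofs of Lemmas 4.1 and 4.2

### A.1 Proof of Lemma 4.1

*Deterministic bounds.* On $\mathcal M$, the function $x'\mapsto|x'-x|^2$ has a non-degenerate minimum at $x$. By the Morse lemma with parameters, locally in $x$ there is a chart $v\mapsto\Psi(x,v)$, smooth in $(x,v)$, with $|\Psi(x,v)-x|=|v|$. Its differential at $v=0$ is an isometry. Finitely many such families cover $\mathcal M$.

Let $J(x,v)$ be the density of $\mu$ in this chart, so that $J(x,0)=p(x)$. For small $h$,
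$$w_0(x)=\int_{|u|<1}J(x,hu)\,du,\qquad T\phi(x)=\frac1{w_0(x)}\int_{|u|<1}\big(\phi(x)-\phi(\Psi(x,hu))\big)J(x,hu)\,du.\tag{A.1}$$
This gives the expansion of $w_0$, and shows that its derivatives are bounded uniformly in $h$.

Expand the second integrand in $v=hu$ to first order, with integral remainder. The constant term is zero, and the linear term integrates to zero by symmetry. Differentiating the remainder $s$ times in $x$ gives the first bound in (4.2).

Iterating this bound and using $\|T\phi\|_\infty\le2\|\phi\|_\infty$, we get for the blocks in (4.1)
$$\|T^mf^{(j)}\|_\infty\lesssim2^{-j\beta}\min\{1,(2^jh)^{2m}\}.$$
Summing over $j$ gives the second bound in (4.2).

*The event $\mathcal G$.* Let $\mathcal G$ be the event that, for all $i\le n$ and all multi-indices $\nu\in\mathbb N^D$ with $|\nu|<2m$,
$$\Big|\frac1k\sum_{x_j\sim x_i}\Big(\frac{x_j-x_i}h\Big)^\nu-h^{-d}\int_{x'\sim x_i}\Big(\frac{x'-x_i}h\Big)^\nu d\mu(x')\Big|\le C\eta .$$
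Apply Bernstein's inequality conditionally on $x_i$, and then a union bound. The term $j=i$ is $O(1/k)$. For $C$ large this gives $\mathbb P(\mathcal G)\ge1-n^{-H}$.

*(a)* The case $\nu=0$ gives the bound on $w$ and the equivalence of the norms. The eigenvalue count follows from
$$\sum_j(1-\lambda_j)^2=\operatorname{tr}P^2=\sum_{x_i\sim x_j}\frac1{\deg_i\deg_j}\le\frac n{\min_i\deg_i}\lesssim h^{-d}.$$

*(b)* Extend $\phi$ to a tubular neighbourhood of $\mathcal M$ by the nearest point projection. For $1\le q\le2m$, expand it at $x_i$ to order $q-1$. Both $L$ and $T$ vanish on constants. So on $\mathcal G$,
$$\max_i|(L-T)\phi(x_i)|\lesssim\eta\sum_{1\le s<q}h^s\|\phi\|_{C^s}+h^q\|\phi\|_{C^q}.$$
Apply this to $T^i\phi$ with $q=2m-2i$, and use $\|T^i\phi\|_{C^s}\lesssim h^{2i}\|\phi\|_{C^{s+2i}}$. The claim follows from (4.8), since $L$ has norm at most $2$ for the uniform norm.

*(c)* Apply (b) to the blocks $f^{(j)}$ with $2^jh\le1$, and the trivial bound to the others. This gives
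$$\|L^mf\|_\infty\lesssim h^\beta+\eta h\sum_{2^j\le1/h}2^{j(1-\beta)}\lesssim h^\beta+\eta h^{\min(\beta,1)/2}.$$
The last term is $O(k^{-1/2})$ when $h\le n^{-c}$. ∎

### A.2 Proof of Lemma 4.2

Put $R(x,x')=\mathbf 1\{x\sim x'\}(K\phi(x)-\phi(x'))$ and $\varpi=\min\{\|\phi\|_2,\mathrm{osc}(\phi)\}$. Then
$$w_i(L-T)\phi(x_i)=\frac1k\sum_jR(x_i,x_j),\qquad\int R(x,x')\,d\mu(x')=0.$$
Moreover $|R(x,x')|\le2\,\mathrm{osc}(\phi)\mathbf 1\{x\sim x'\}$, and
$$\mathbb E|R(x_1,x_1)|^2\lesssim\varpi^2,\qquad\mathbb E|R(x_1,x_2)|^2\lesssim h^d\varpi^2 .$$

*(a)* Given $x_i$, the terms with $j\ne i$ are independent and centred. Hence $\mathbb E|\sum_jR(x_i,x_j)|^2\lesssim(1+k)\varpi^2$. Since $w_i\gtrsim1$ on $\mathcal G$, this proves (a). The argument also applies to complex-valued $\phi$.

*(b)* Extend $F$ to a function supported in $[-1,3]$, with comparable $C^2$ norm. The Cauchy–Schwarz inequality and Plancherel's theorem give $\int|s||\hat F(s)|ds\lesssim\|F\|_{C^2}$. At the vertices, Duhamel's formula reads
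$$e^{isL}\phi-e^{isT}\phi=i\int_0^se^{i(s-s')L}(L-T)e^{is'T}\phi\,ds'.$$
The operator $e^{isL}$ is unitary for $\langle\cdot,\cdot\rangle_w$. The function $e^{is'T}\phi$ is deterministic, with $L^2(\mu)$-norm $O(\|\phi\|_2)$. So (a) gives
$$\big|\,\|e^{isL}\phi-e^{isT}\phi\|_n\big|_{\mathcal G}\lesssim|s|\,k^{-1/2}\|\phi\|_2 .$$
Integrating against $|\hat F(s)|$ proves (b).

*(c)* We have
$$\langle g,(L-T)\phi\rangle_w=\frac1{nk}\sum_{i,j}g(x_i)R(x_i,x_j).$$
The diagonal part has $L^2$ norm $O(\|g\|_2\,\mathrm{osc}(\phi)/k)$. The off-diagonal part is a centred $U$-statistic whose projection on the first variable vanishes. By Hoeffding's decomposition, its variance is at most a constant times
$$\frac1{(nk)^2}\Big(n^3\Big\|\int g(x)R(x,\cdot)\,d\mu(x)\Big\|_2^2+n^2\,\mathbb E\big[g(x_1)^2R(x_1,x_2)^2\big]\Big).$$
By Schur's test, the norm in the first term is $O(h^d\|g\|_2\,\mathrm{osc}(\phi))$. The expectation in the second term is $O(h^d\|g\|_2^2\,\mathrm{osc}(\phi)^2)$. The variance is therefore $O(\|g\|_2^2\,\mathrm{osc}(\phi)^2/n)$, which proves (c). ∎
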